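# From Testing to Distance Estimation for Huge Objects: The Optimal Sample Overhead Is Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

In the huge object model, an algorithm samples long binary strings from an unknown distribution and reads only a few of their coordinates. If a property of distributions is invariant under permutations of the coordinates, then any tester for it can be converted into an estimator of the earth mover's distance to it. The known conversion has a doubly exponential cost, and its authors considered a reduction unlikely. We show that the cost is polynomial, and we determine the exponent of its sample complexity. If the tester uses $s$ samples and $q$ coordinates, then $\widetilde O((sq)^3)$ samples and coordinates suffice for estimation at any fixed accuracy, even when the tester is adaptive and has two-sided error. Conversely, some properties with such testers require $\widetilde\Omega((sq)^3)$ samples, even from estimators that read every sample entirely.

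## Introduction

Property testing asks whether data fit a model class, using fewer observations than learning would need (Goldreich, Goldwasser and Ron 1998). When a single observation is too long to be read, the natural framework is the huge object model (Goldreich and Ron 2023). The algorithm draws strings from a distribution on $\{0,1\}^n$ and queries some of their bits. Distributions are compared by optimal transport with the Hamming cost.

Many model classes do not depend on the names of the features. Examples include mixtures of product distributions, clusterable distributions and distributions whose support has bounded VC dimension. Such properties are called *index-invariant* (Chakraborty et al. 2023).

A tester need only accept data that fit the model exactly. For noisy or contaminated data, one would rather estimate the distance to the model (Parnas, Ron and Rubinfeld 2006). This raises two questions: (1) is estimation at most polynomially more expensive than testing, and (2) if so, with which exponent?

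**Related work.** Without invariance, testable properties need not be estimable (Fischer and Fortnow 2006). Chakraborty et al. (2025) used a regularity method to prove that every testable index-invariant property is estimable, with a doubly exponential bound. In view of lower bounds involving the VC dimension, they considered it unlikely that this dependence could be reduced.

For dense graphs, Fischer and Newman (2007) obtained a tower-type conversion, and Gishboliner, Kushnir and Shapira (2023) a doubly exponential one. Carenini and Seth (2026) recently made it polynomial. Their theorem is the closest analogue of question (1), and our proof does not use it.

Our estimator solves an optimization problem on a subsample, as in Alon et al. (2003). Optimal rates are known for such problems when the arity and alphabet are fixed (Bei and Wu 2026). For general domains, the subsampling theorem of Blanc and Valiant (2024) depends on the logarithm of the domain size, which equals $n$ here. We need a bound that is free of $n$.

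| | Overhead of estimation | Matching sample lower bound |
|---|---|---|
| Chakraborty et al. (2025) | doubly exponential | no |
| This work | $\widetilde O((sq)^3)$ samples and coordinates (Thm. 1) | yes (Prop. 2) |

*Table 1: Converting a tester for an index-invariant property into a distance estimator.*

**Contributions.** We answer question (1) positively, for both samples and queries. We answer question (2) for samples, up to logarithmic factors. The main step shows that the dual potentials of a relaxed transport problem can be described by $\widetilde O((sq)^3)$ bits, whatever the dimension.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mu(g)=\int g\,d\mu$. The normalized Hamming distance is $d$, and $\mathrm{EMD}$ is the associated transport distance. Samples are also called rows, and coordinates are called columns. The letter $C$ denotes absolute constants that may change between occurrences.

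## Index-invariant testing and the relaxed distance

**Definition 1 (Property and tester).** An index-invariant property is a nonempty closed set $\mathcal P$ of distributions on $\{0,1\}^n$ that is preserved by permutations of the coordinates. Set $\operatorname{dist}(\mu,\mathcal P)=\min_{\nu\in\mathcal P}\mathrm{EMD}(\mu,\nu)$.

An $(s,q)$-tester at proximity $\varepsilon$ draws at most $s$ samples and queries them, possibly adaptively, within at most $q$ distinct coordinates. With probability at least $2/3$, it accepts if $\mu\in\mathcal P$ and rejects if $\operatorname{dist}(\mu,\mathcal P)>\varepsilon$.

The distance of the empirical distribution to $\mathcal P$ is a poor estimator. It already fails when $\mathcal P$ contains only the uniform distribution. We therefore replace membership in $\mathcal P$ by a penalty.

**Definition 2 (Relaxed distance).** Let $f:\{0,1\}^{s\times q}\to[0,1]$ be invariant under row and column permutations. Let $F(\nu)$ be its mean on $s$ independent samples from $\nu$, restricted to a uniform $q$-tuple $J$ of coordinates. Define
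$$V(\mu)=\min_\nu\ \big[\mathrm{EMD}(\mu,\nu)+1-F(\nu)\big].$$
The tuple $J$ may be drawn with or without replacement. The two versions of $F$ differ by at most $q^2/n$.

**Proposition 1.** *Suppose $\mathcal P$ has an $(s,q)$-tester at proximity $\varepsilon$. After multiplying $s$ and $q$ by $O(\log(1/\varepsilon))$, there is an $f$, with $J$ drawn without replacement, such that $|V(\mu)-\operatorname{dist}(\mu,\mathcal P)|\le\varepsilon$ for all $\mu$.*

## Sample complexity of distance estimation

An $s\times q$ table has about $sq^2$ pairs of cells sharing a row, and about $s^2q$ pairs sharing a column. A tester can use these pairs to check the consistency of a hidden memory whose size is the product of the two numbers.

**Proposition 2 (A cubic overhead is necessary).** *There are constants $\varepsilon_0,C>0$ with the following property. Whenever $s,q\ge C\log^2(2sq)$, there are $n$ and an index-invariant $\mathcal P$ such that:*

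1. *for every $\varepsilon$, it has an $(s\cdot\mathrm{poly}(1/\varepsilon),\,q\cdot\mathrm{poly}(1/\varepsilon))$-tester at proximity $\varepsilon$;*
2. *estimating $\operatorname{dist}(\cdot,\mathcal P)$ within $\varepsilon_0$, with probability $2/3$, requires $(sq)^3/\log^C(sq)$ samples, regardless of the number of queries.*

Our main result says that no index-invariant property is harder.

**Theorem 1 (A cubic overhead is sufficient).** *Let $\varepsilon\le1/10$, and let $\mathcal P$ be index-invariant with an $(s,q)$-tester at proximity $\varepsilon$. Then $\operatorname{dist}(\mu,\mathcal P)$ can be estimated within $C\varepsilon$, with probability $2/3$, from*
$$m=(sq)^3\,\varepsilon^{-8}\log^C(sq/\varepsilon)$$
*samples. All samples are queried non-adaptively on the same set of at most $m$ coordinates.*

In particular, any tester with $Q$ queries yields an estimator with $\mathrm{poly}(Q/\varepsilon)$ queries. All proofs are in the Appendix.

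## Algorithmic aspects

**Estimation strategy.** For a binary table $B$, write $F(B)$ for $F$ of the empirical distribution of its rows. We take $f$ from Proposition 1. When $n>m$, we draw $J$ with replacement.

> **Algorithm 1.**
> 1. Draw $m$ rows from $\mu$.
> 2. If $n\le m$, read all columns. Otherwise read $m$ independent uniform columns. Call the resulting table $A$.
> 3. Return $v(A)=\min_B\,[d(A,B)+1-F(B)]$, the minimum being over binary tables of the same shape.

**Why it does not overfit.** By duality, overfitting would be witnessed by a transport potential. We show that two potentials are close whenever they share a short random sketch. The comparison uses boosting with hybrid distinguishers, in the spirit of Trevisan, Tulsiani and Vadhan (2009). The distinguishers are centred by exchangeability, as in conformal prediction (Vovk, Gammerman and Shafer 2005). The sketch combines Maurey's sparsification (Pisier 1981) with multilevel Monte Carlo (Giles 2008).

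## Discussion and conclusion

For index-invariant properties, testing and distance estimation are polynomially equivalent, and the worst-case sample cost at constant accuracy is $\widetilde\Theta((sq)^3)$. For the total number of queries, our results place the exponent of $sq$ between $3$ and $6$ without determining it. We have not optimized the dependence on $\varepsilon$, and we make no claim about running time.

# Appendix

## Additional concepts and notations

From $N\ge Cu$ independent copies of a variable with second moment $\sigma^2$, the median-of-means estimator has error at most $C\sigma\sqrt{u/N}$ with probability $1-e^{-u}$. We also use a standard form of Freedman's inequality.

**Lemma 1.** *Let $(\xi_i)$ be a finite adapted sequence with $|\xi_i|\le10$, and let $\mathbb E_i$ denote expectation given the past. For $\eta\in(0,1]$ and $u\ge1$, with probability at least $1-4e^{-u}$,*
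$$\Big|\sum_i(\xi_i-\mathbb E_i\xi_i)\Big|\le\eta\min\Big\{\sum_i\xi_i^2,\ \sum_i\mathbb E_i\xi_i^2\Big\}+C_\eta u.$$

*Proof.* For $|t|\le1/20$ we have $\mathbb E_ie^{t(\xi_i-\mathbb E_i\xi_i)}\le e^{t^2\mathbb E_i\xi_i^2}$. Markov's inequality with $t=\pm\eta/20$ bounds the left side by $\frac\eta{20}\sum\mathbb E_i\xi_i^2+20u/\eta$. The same bound for $\xi_i^2/10$, with $\eta=1$, gives $\sum\mathbb E_i\xi_i^2\le2\sum\xi_i^2+400u$. ∎

The lower bound relies on two published results.

- **Codes** (Spielman 1996). There are systematic binary codes with constant rate, constant relative distance $\rho>0$ and linear-size encoding circuits.
- **Proofs of proximity** (Ben-Sasson and Sudan 2008; Dinur 2007). Fix $\rho'>0$. For every circuit of size $S$ there is a list of $S\,\mathrm{polylog}\,S$ constraints, each on $Q=O(1)$ input or auxiliary bits, with two properties. Every accepted input extends to an assignment satisfying all constraints. Every assignment satisfying more than half of them has an input that is $\rho'$-close to an accepted one.

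## Proofs related to the relaxed distance

*Proof of Proposition 1.* Amplify the tester to error $\varepsilon$, and run it after a uniform permutation of the coordinates. By invariance its guarantee is unchanged. Each new coordinate it requests is uniform among the unused ones, so its acceptance probability has the form $F(\nu)$. This is the canonical form of Chakraborty et al. (2023). Symmetrizing $f$ leaves $F$ unchanged.

A nearest $\nu\in\mathcal P$ gives $V(\mu)\le\operatorname{dist}(\mu,\mathcal P)+\varepsilon$. Conversely, if $\nu$ is $\varepsilon$-close to $\mathcal P$, then $\mathrm{EMD}(\mu,\nu)\ge\operatorname{dist}(\mu,\mathcal P)-\varepsilon$. Otherwise $1-F(\nu)\ge1-\varepsilon$. ∎

## Proofs related to the lower bound

We prove Proposition 2, with notation local to this section. The construction uses erased proofs of proximity (Fischer and Fortnow 2006), the encoding of constraints by local views (Feige et al. 1996), and birthday checks (Aaronson, Impagliazzo and Moshkovitz 2014).

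We first fix a small constant $\delta$, then a constant $K\gg1/\delta$, and then a small constant $c$. Finally we take $C$ large, so that $s$ and $q$ are large. The constants in $O(\delta)$ do not depend on $K$.

**Building the hard distributions.** Let $A=\lfloor cs^2q\rfloor\ge s$. For a message length $M$, let $k=\lceil\log_2(AM)\rceil$. For a $k$-subset $w\subset[M]$ and a bit $b$, let $\mathcal L_{w,b}$ be the set of codewords whose message has parity $b$ on $w$.

Take proofs of proximity for these sets with $\rho'=\rho/4$, padded to a common number of constraints. Add between one and two times as many trivial constraints. Each reads a single input bit and accepts both values, and every input bit is read equally often. Let $R$ be the total number of constraints.

A *position* is a constraint together with a string in $\{0,1\}^Q$, so there are $N=2^QR$ positions. A position is *valid* if its string satisfies its constraint. For a trivial constraint, the valid strings are $0^Q$ and $1^Q$, which stand for the two values. We call these *input positions*. An assignment *selects* the valid positions that agree with it, hence at most one per constraint. Choose $M=sq^2/\mathrm{polylog}(sq)$ so that $N\le csq^2$.

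There are two kinds of row types: *proof rows* $(\beta,v,w,b)$ and *relay rows* $(\beta,v)$. Here $\beta\in[K]$ is the block and $v\in\mathbb Z_A$ is the address.

A column is a tuple $j=(\beta,t,p_0,\dots,p_e)$, with $t\in\mathbb Z_A$, $p_i\in\mathbb Z_N$ and $e=\lceil\log_2A\rceil$. Set $\operatorname{pos}(v,j)=p_0+\sum_iv_ip_i$, where the $v_i$ are the binary digits of $v$. For a uniform column and $v\ne v'$, the variables $t$, $\operatorname{pos}(v,j)$ and $\operatorname{pos}(v',j)$ are independent and uniform.

Let $H$ be a binary table indexed by row types and columns, to be chosen below. Let $\mu_0$ output the row of $H$ of a uniform proof type or a uniform relay type, each with probability $1/2$. For a memory $G\in\{0,1\}^{A\times M}$, define $\mu_G$ in the same way, except that $b$ equals the parity of $G_v$ on $w$.

Obtain $\nu_G$ from $\mu_G$ by overwriting the cells whose row and column have the same block.

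- A proof row of address $v$ has a one exactly when $\operatorname{pos}(v,j)$ is selected by a fixed satisfying assignment extending the encoding of $G_v$.
- A relay row of address $v+t$ has a one exactly when $\operatorname{pos}(v,j)$ is an input position selected by the encoding of $G_v$.

Thus $\mathrm{EMD}(\mu_G,\nu_G)\le1/K$.

**Proving indistinguishability.** Take $G$ uniform and draw at most $AM/(16k)$ samples. With probability $1-o(1)$, each address receives at most $M/(4k)$ equations. Each equation then contains an index not used before at its address, except with probability $4^{-k}$. So, with probability $1-o(1)$, the equations are linearly independent and their right sides are independent fair bits, as under $\mu_0$. Hence $(sq)^3/\mathrm{polylog}(sq)$ samples cannot distinguish $\mu_G$ from $\mu_0$.

**Recovering row and column types.** There are $\exp(O(\log^2(sq)))$ row types and columns. For a sufficiently large $a=O(\log^2(sq))$, a uniformly random $H$ has the following properties with positive probability. We fix such an $H$.

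1. Every row has density of ones at most $3/5$. Distinct rows differ on at least $1/5$ of the columns. Distinct columns differ on at least $2/5$ of the relay rows.
2. Consider two $a\times a$ subtables, each indexed by sequences of distinct rows and distinct columns. If they differ on at most $a^2/1000$ cells, then their row sequences differ in at most $a/100$ places, and so do their column sequences.

The first property follows from Hoeffding's inequality. For the second, suppose that more places differ. Then at least $a^2/100$ comparisons involve two different entries of $H$. These comparisons form a multigraph of maximum degree two, so at least half of them form a forest and have independent fair outcomes. The failure probability is $e^{-\Omega(a^2)}$, which beats the number of pairs of subtables.

Our test first draws $a$ reference rows and $a$ reference columns, and matches their intersection to a nearest subtable as in property 2. It decodes any further row to the nearest row of $H$ on the decoded reference columns. Further columns are decoded symmetrically.

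With probability $1-o(1)$, the true reference types are distinct, and any two rows or columns of $H$ differ on at least $1/10$ of the references. Suppose also that at most $1/2000$ of the reference block is altered. Then every row or column that is altered on at most $1/100$ of its reference entries is decoded correctly. This has two consequences.

- Under $\nu_G$, everything is decoded correctly with probability $1-o(1)$, since each block holds at most a $2/K$ fraction of the references.
- Suppose $\mathrm{EMD}(\nu,\mu_0)\le\delta$, and define true types by an optimal coupling. By Markov's inequality, with probability at least $1/2$ over the references, the misdecoded rows and columns have mass $O(\delta)$.

**Checking the proofs.** The test now draws $s$ further rows and $q$ further independent columns, and decodes them. It rejects in any of the following cases.

- **(a)** For some $\beta$, the following event has frequency below $(1-\delta)2^{-Q}/(2K^2)$ on the diagonal cells: the row is a proof row, the row and column have block $\beta$, the position is valid, and the entry is one.
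- **(b)** A proof row has ones in two columns of its own block, at valid positions that disagree on a variable.
- **(c)** In one block, a proof row of address $v$ and a relay row of address $v+t$ disagree at a column $j$ with shift $t$, where $\operatorname{pos}(v,j)$ is an input position.

Let $\operatorname{Rej}$ be the rejection probability. Then $\operatorname{Rej}(\nu_G)=o(1)$. We claim that
$$\mathrm{EMD}(\nu,\mu_0)\le\delta\quad\Longrightarrow\quad\operatorname{Rej}(\nu)\ge1/4.\tag{1}$$

Fix references with misdecoded mass $O(\delta)$. For some $\beta$, the misdecoded rows and columns whose true or decoded block is $\beta$ have mass $O(\delta/K)$. In the next three paragraphs, averages are taken within true block $\beta$.

For a proof row $y$, let $y'$ keep its ones at valid positions when both the row and the column are correctly decoded, and let $y'$ vanish elsewhere. Unless (a) rejects with probability $1/2$, the mean of $y'$ is at least $2^{-Q}-O(\delta)$. Let $y'(p)$ be the average of $y'$ over the columns at position $p$. For a variable $u$, let $I_{u,b}$ be the sum of $y'(p)$ over valid positions giving $u$ the value $b$. Let $\deg u$ be the number of valid positions involving $u$, and put
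$$\Gamma=\sum_uI_{u,0}I_{u,1}/\deg u.$$
Let $D$ be the probability that a random proof row, a random column and a random relay row of the matching address are correctly decoded and trigger (c).

Suppose that $\mathbb E\Gamma<\delta^2N$ and $D<\delta$. In each proof row, give every variable its heavier value. By Cauchy–Schwarz, $\sum_u\min_bI_{u,b}\le\sqrt{QN\Gamma}$. On average, $y'$ therefore has mass $O(\delta)N$ outside the selected positions, while its total mass is at least $R-O(\delta)N$. At most $R$ positions are selected. So, on average, $y'$ is $O(\delta)$-close to their indicator, and the assignment violates an $O(\delta)$ fraction of the constraints. Its input is thus $\rho/4$-close to $\mathcal L_{w,b}$ with probability $1-O(\delta)$.

Now draw $(v,w)$ uniformly, and draw rows of types $(\beta,v,w,0)$ and $(\beta,v,w,1)$. Their inputs are $\rho/2$-far with probability $1-O(\delta)$. They therefore disagree, at input positions, on an expected fraction at least $2^{-Q}\rho/2-O(\delta)$ of the columns. Comparing both with one matching relay row bounds this fraction by $2D+O(\delta)$. This is a contradiction for small $\delta$. Hence $\mathbb E\Gamma\ge\delta^2N$ or $D\ge\delta$.

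In the first case, define
$$\mathcal K(y,j,j')=y'_jy'_{j'}\sum_u\frac{\mathbf 1[\text{the two positions disagree on }u]}{\deg u},$$
extended by zero outside the proof rows and columns of block $\beta$. Its mean is $\Omega(1/N)$, where constants may now depend on $K$ and $\delta$. It is at most $Q$, and its mean given the row and one column is at most $Q/N$. For independent rows $y,\tilde y$, pairwise independence of the positions gives
$$\mathbb E\,\mathcal K(y,j,j')\mathcal K(\tilde y,j,j')\le Q^2/N^2+Q^2/(NA).$$
Let $Z$ be the sum of $\mathcal K$ over sampled rows and pairs of sampled columns. Splitting the variance according to shared indices, and using $A\ge s$, gives
$$\operatorname{Var}Z/(\mathbb EZ)^2=O\big(1/s+1/q+N/(sq^2)\big).$$

In the second case, use the indicator that two correctly decoded rows and a correctly decoded column trigger (c). Its mean is $\Omega(1/A)$. Its mean given the column and one row is at most $1/A$. The product of two such indicators, with the same rows and independent columns, has mean at most $1/A^2$. The variance ratio is therefore $O(1/s+1/q+A/(s^2q))$.

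In both cases Chebyshev's inequality gives rejection with probability at least $1/2$. This proves (1).

**Turning the test into a property.** Draw a tuple $J_0$ of $O(\log s)$ independent columns, with a large implied constant. Flag a row if it is all ones on $J_0$, and let $u_{J_0}$ be the flagged mass. Define
$$\operatorname{Def}(\nu)=\mathbb E_{J_0}\big[(1-u_{J_0})\operatorname{Rej}(\nu\mid\text{unflagged})-u_{J_0}\big],\qquad\mathcal P=\{\nu:\operatorname{Def}(\nu)\le0\}.$$
This set is closed and index-invariant. Mixing in the all-ones string with weight $r$ changes $\operatorname{Def}$ into $(1-r)\operatorname{Def}-r$. Hence $\operatorname{dist}(\nu,\mathcal P)\le\operatorname{Def}(\nu)_+$.

To test $\mathcal P$, it therefore suffices to estimate $\operatorname{Def}$ within $\varepsilon/3$. Repetition and truncated rejection sampling do this with $s\cdot\mathrm{poly}(1/\varepsilon)$ rows and $q\cdot\mathrm{poly}(1/\varepsilon)$ columns.

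The rows of $\nu_G$ have density at most $3/4$, so they are flagged with probability $o(1/s)$. Thus $\operatorname{Def}(\nu_G)\le o(1)$ and $\operatorname{dist}(\mu_G,\mathcal P)\le2/K$.

Now put $\delta'=\delta/100$ and suppose $\mathrm{EMD}(\nu,\mu_0)\le\delta'$. Rows of density above $4/5$ have mass at most $5\delta'$, so $\mathbb Eu_{J_0}\le6\delta'$. With probability at least $1/2$ we have $u_{J_0}\le12\delta'$, and then (1) applies to the conditioned distribution. Hence $\operatorname{Def}(\nu)\ge1/16-6\delta'>0$. It follows that $\operatorname{dist}(\mu_0,\mathcal P)\ge\delta'$.

An estimator with error $\varepsilon_0=\delta'/4$ would distinguish $\mu_0$ from $\mu_G$. ∎

## Proofs related to the upper bound

Fix $f$ as in Definition 2, with either version of $J$. The amplification in Proposition 1 affects only logarithmic factors. Put $\Lambda=s/\varepsilon$ and $\kappa=1/128$. Let $T$ be the smallest power of two with $T\ge C\Lambda qL/\varepsilon^2$, where $L=\lceil C\log(2T)\rceil$. Put $M=CTqL$. We choose the constant in $T$ large enough that $\Lambda M/T^2$ is a small multiple of $\varepsilon$.

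### Dual potentials

The first lemma turns a test on $r$ points into tests on one point.

**Lemma 2.** *Let $\varphi:\mathcal Z^r\to[-1,1]$ be symmetric, and let $0<c\le1/8$. For $k\in[r]$ and lists $U$ of at least $4r$ points, there are functions $h_k(z;z_{<k},U)$, symmetric in $U$ and bounded by $\frac54(\max\varphi-\min\varphi)$, such that:*

1. *for any list, the average of $h_k$ over the choice of one entry as $z$, with the other entries forming $U$, is zero;*
2. *writing $\bar\varphi(U)$ for the average of $\varphi$ over $r$-subsets of entries of $U$,*
$$\sum_{k=1}^r\Big(h_k-\frac c4h_k^2\Big)(z_k;z_{<k},U)\ge(\varphi-c\varphi^2)(z_1,\dots,z_r)-\bar\varphi(U).$$

*Proof.* Let $N_k$ be the average of $\varphi(z_1,\dots,z_k,\cdot)$ over $(r-k)$-subsets of $U$. Put $D_k=N_k-N_{k-1}$ and $p_k=(r-k+1)/(|U|+1)\le1/4$.

The quantity $\bar N_k=N_{k-1}+p_kD_k$ is the average of $\varphi(z_{<k},\cdot)$ over $(r-k+1)$-subsets of the list $(U,z_k)$. It is therefore symmetric in that list. Both $N_k$ and $N_{k-1}$ average to $\bar N_k$ over the choice of the distinguished entry. So $h_k=(1-2c\bar N_k)D_k$ satisfies the bound and item 1.

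With $\ell(t)=t-ct^2$ and $h_k^2\le2D_k^2$, we have
$$\ell(N_k)-\ell(N_{k-1})=h_k-c(1-2p_k)D_k^2\le h_k-\tfrac c4h_k^2.$$
Sum over $k$ and use $\ell(N_0)\le N_0$. ∎

Apply the lemma to $\varepsilon f$, viewed as a function of $s$ rows, with $c=1/8$ and $|U|=4s$. From now on, $\varphi$ denotes $h_k-h_k^2/64$ for these $h_k$. Then $|\varphi|\le1$ and
$$\varphi+\kappa\varphi^2\le h_k,\qquad\varphi-\kappa\varphi^2\ge h_k-h_k^2/32.\tag{2}$$

A *panel* $\omega$ consists of an index $k\in[s]$ and $5s$ strings in $\{0,1\}^n$, which supply $z_{<k}$ and $U$. Its *pattern* $\sigma_\omega(j)\in\{0,1\}^{5s}$ lists their bits at column $j$. When all rows are restricted to $J$, the value of $\varphi$ at a row $y$ is a symmetric function of the $q$ points $(\sigma_\omega(j),y_j)$, $j\in J$. For a distribution $\pi$ on panels, define
$$G^\pi_t(y)=\Lambda\,\mathbb E_{\omega\sim\pi,J}[\varphi+t\varphi^2],\qquad\psi^\pi_t(x)=\min_y\,[d(x,y)-G^\pi_t(y)].$$
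The potential $\psi_t^\pi$ is nonincreasing in $t$, and its oscillation in $x$ is at most $1$.

**Proposition 3 (Potentials have short descriptions).** *There is a random family $\mathcal F$ of functions, independent of $\pi$, with $\log|\mathcal F|\le(sq)^3\varepsilon^{-6}L^C$ and the following property. For every $\pi$ there is a random $\chi\in\mathcal F$ such that, for each $x$, with probability at least $1-C\varepsilon$,*
$$\psi^\pi_\kappa(x)-C\varepsilon\le\chi(x)\le\psi^\pi_{-\kappa}(x)+C\varepsilon.$$

### Proof of Theorem 1

**Sampling the rows.** Let $\hat\mu$ be the empirical distribution of $m$ samples, and let $\nu$ attain $V(\hat\mu)$. Given any $\nu'$, form a random panel with $k$ uniform, $z_{<k}$ drawn from $\nu$, and $U$ drawn from $\nu'$. For its law $\pi$, Lemma 2 and (2) give
$$\nu(G^\pi_{-\kappa})\ge F(\nu)-F(\nu')-\varepsilon,\qquad\nu'(G^\pi_\kappa)\le0.$$
Consequently,
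$$\min_{\nu'}\max_\pi\big[\mathrm{EMD}(\mu,\nu')-\nu'(G^\pi_\kappa)+\nu(G^\pi_{-\kappa})\big]\ge V(\mu)-1+F(\nu)-\varepsilon.$$

The bracket is convex in $\nu'$ and linear in $\pi$, and both range over finite-dimensional simplices. By the minimax theorem, some $\pi$ makes $\mu(\psi^\pi_\kappa)+\nu(G^\pi_{-\kappa})$ at least the right side. Also $\mathrm{EMD}(\hat\mu,\nu)\ge\hat\mu(\psi^\pi_{-\kappa})+\nu(G^\pi_{-\kappa})$. Therefore
$$V(\mu)-V(\hat\mu)\le\mu(\psi^\pi_\kappa)-\hat\mu(\psi^\pi_{-\kappa})+\varepsilon.$$

Draw $\mathcal F$ independently of the sample. Clip $\chi$ to an interval $[z,z+2]$ containing the range of $\psi^\pi_\kappa$, where $z$ is an integer and $|z|\le C\Lambda$. Clipping preserves both inequalities of Proposition 3. After clipping, neither inequality can fail by more than $2$. Hoeffding's inequality over all clipped members of $\mathcal F$ gives
$$V(\mu)-\mathbb EV(\hat\mu)\le C\varepsilon+C\sqrt{(\log|\mathcal F|+\log\Lambda)/m}\le C\varepsilon.\tag{3}$$

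**Sampling the columns.** Let $A_0$ be the full $m\times n$ table of samples. We have $v(A_0)\ge V(\hat\mu)$, which bounds $\mathbb Ev(A)$ from below when $n\le m$.

If $n>m$, drawing $J$ with replacement changes $V$ by at most $q^2/n\le\varepsilon$. Condition on $A_0$. Apply (3) to the transpose of $f$ and to the law of a uniform column of $A_0$. The required sample size is symmetric in $s$ and $q$. Hence $\mathbb E[v(A)\mid A_0]\ge V^\top-C\varepsilon$, where $V^\top$ is the transposed relaxed distance. Replacing each column of $A_0$ independently, according to an optimal coupling for $V^\top$, shows that $v(A_0)\le V^\top+q^2/n$. In both cases, $\mathbb Ev(A)\ge V(\mu)-C\varepsilon$.

Conversely, replace each sampled row according to an optimal coupling for $V(\mu)$. This gives $\mathbb Ev(A)\le V(\mu)+(s^2+q^2)/m$.

Changing one row, or one sampled column, changes $v(A)$ by at most $1/m$. McDiarmid's inequality and Proposition 1 complete the proof. ∎

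### Proof of Proposition 3

We encode $\pi$ by a short message, using public random coins. The family $\mathcal F$ contains one function for each possible message.

**Reducing the number of panels.** Draw a list $W$ of $T$ panels from $\pi$, and identify it with its empirical law. For each fixed $J$, apply Lemma 1 with a union bound over the $2^q$ values of $y_J$. For $t=\pm\kappa/2$, the largest amount by which the sampling error of $\varphi+t\varphi^2$ exceeds $\frac\kappa2\mathbb E_\omega\varphi^2$ has expected positive part at most $Cq/T$. Average over $J$ and use Markov's inequality. With probability $1-\varepsilon$, everywhere,
$$\psi^\pi_\kappa\le\psi^W_{\kappa/2}+\varepsilon,\qquad\psi^W_{-\kappa/2}\le\psi^\pi_{-\kappa}+\varepsilon.\tag{4}$$

If $n\le\Lambda q^2/\varepsilon$, send all of $W$ and take $\chi=\psi_0^W$. This costs $O(sTn)$ bits, which is within the budget. Assume henceforth that $n>\Lambda q^2/\varepsilon$.

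Fix $x$ and index the panels of $W$ by $\omega\in[T]$. A *soft labelling* $p\in[0,1]^n$ generates a uniform column $j$ with a label $b\sim\mathrm{Bernoulli}(p_j)$. Let $\gamma_{p,\omega}$ be the law of $(\sigma_\omega(j),b)$, and set
$$E^W_t(p)=\Pr(b\ne x_j)-\Lambda\operatorname{avg}_\omega\gamma_{p,\omega}^{\otimes q}(\varphi+t\varphi^2).$$
Independent rounding of $p$ gives
$$\big|\min_pE_t^W(p)-\psi^W_t(x)\big|\le C\Lambda q^2/n\le C\varepsilon.\tag{5}$$
Fix a minimizer $p_*$ of $E^W_{-\kappa/2}$ that depends only on $(W,x)$.

**Building a reservoir of distinguishers.** For each $\omega$, the coins provide $T$ *tuples* of $q$ independent uniform columns and $T$ *lists* of $5q$ such columns. Each of these columns carries an independent uniform mark $\zeta\in[0,1]$, and a soft labelling gives it the label $\mathbf 1[\zeta\le p_j]$.

The first part of the message contains the index of each panel and its patterns on its own tuples and lists. This takes $O(T^2sq)$ bits.

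A *distinguisher* $D$ consists of indices $(\omega,i,i',k,l)\in[T]^3\times[q]^2$, together with arbitrary labels on list $(\omega,i)$ and on tuple $(\omega,i')$. Let $U$ be the first $4q+l-1$ labelled points of the list, and let $z$ be the labelled tuple. Apply Lemma 2 to the function $\varphi$ of panel $\omega$, with $r=q$ and $c=\kappa/4$. Write
$$h=h_k(\cdot\,;z_{<k},U),\qquad g=h-\tfrac c8h^2,\qquad\lambda=c/32.$$
Then $|g|\le3$ and $g^2\le2h^2$. Given the message, $D$ is specified by $O(q+L)$ bits, and it determines $g=g_D$ as a function of a pattern and a label.

A *history* $a$ is a sequence of at most $T$ distinguishers. There are at most $e^M$ histories. With $e(j,b)=\mathbf 1[b\ne x_j]/(\Lambda q)$, define
$$w_a^t(j,b)=\sum_{D\in a}\big[(g_D+tg_D^2)(\sigma_{\omega(D)}(j),b)-e(j,b)\big],\qquad\bar\Phi^t_W(a)=\mathbb E_j\max_bw^t_a(j,b).$$
Let $p_a$ be the soft labelling that gives label $b$ a probability proportional to $\exp(\lambda w^0_a(j,b)/2)$.

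**Controlling the reservoir.** Below, $\operatorname{avg}$ is the average over $(\omega,i,i',k,l)$. With probability at least $1-\varepsilon$, the following two conditions hold.

**(G1)** For every history $a$, with the lists labelled by $p_a$ and the tuples labelled arbitrarily,
$$\operatorname{avg}\bar\varphi(U)\le\operatorname{avg}\gamma_{p_a,\omega}^{\otimes q}\big(\varphi+\tfrac\kappa2\varphi^2\big)+\frac\varepsilon\Lambda,\qquad\operatorname{avg}\gamma_{p_a,\omega}(g+\lambda g^2)\le\frac\varepsilon{\Lambda q}.$$

**(G2)** With the tuples labelled by $p_*$ and the lists labelled arbitrarily,
$$\operatorname{avg}(\varphi-c\varphi^2)(z)\ge\operatorname{avg}\gamma_{p_*,\omega}^{\otimes q}\big(\varphi-\tfrac\kappa2\varphi^2\big)-\frac\varepsilon\Lambda,$$
$$\operatorname{avg}\big(h-\tfrac c4h^2\big)(z_k)\le\operatorname{avg}\gamma_{p_*,\omega}(g-\lambda g^2)+\frac\varepsilon{\Lambda q}.$$

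We use Lemma 1 with $\eta=c/64$ and $u=O(M)$ throughout.

For (G1), fix $a$, $i'$, $k$ and the labels of the tuples $(\omega,i')$, $\omega\in[T]$. There are $e^{O(M)}$ such choices. Condition on all tuples and on the at most $T$ lists used by $a$. This fixes $p_a$. The other lists then consist of independent points with laws $\gamma_{p_a,\omega}$. The excluded lists affect the two averages by $O(1/T)$.

For the first inequality, fix $l$ and apply Lemma 1 to the variables $\bar\varphi(U)$. Their means are $\gamma^{\otimes q}(\varphi)$, and their second moments are at most $\gamma^{\otimes q}(\varphi^2)$.

For the second inequality, let $\xi_l$ be the value of $h$ at point number $4q+l$ of a remaining list. By item 1 of Lemma 2, $\xi_l$ has mean zero given the multiset of the first $4q+l$ points and all later points. These variables are thus martingale differences in decreasing order of $l$. Summing over the remaining lists gives $\sum(\xi_l-\eta\xi_l^2)\le CM$. Now apply Lemma 1 to $\xi_l-\eta\xi_l^2$ in increasing order of $l$. It yields
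$$\sum\gamma_{p_a,\omega}(h-3\eta h^2)\le CM.$$
Since $g+\lambda g^2\le h-3\eta h^2$, dividing by $T^2q$ proves the claim.

For (G2), the first inequality is Lemma 1 for the $T^2$ independent tuples. For the second, condition on the lists. Fix $i$, $l$ and the labels of the lists $(\omega,i)$, $\omega\in[T]$, which again leaves $e^{O(M)}$ choices. Apply Lemma 1 to $(h-\frac c4h^2)(z_k)$, revealing each tuple in order. Conclude with $h-(\frac c4-2\eta)h^2\le g-\lambda g^2$.

**Sketching the histories.** Call a history *balanced* if it has length $T$ and uses each panel at most $L$ times. Let $t$ range over the grid $\{-\lambda+i\lambda/L:0\le i<L\}$, and write $t^+=t+\lambda/L$.

**Lemma 3.** *There is a second part of the message, independent of $x$ and of length $MTsL^C$, with the following property. From $x$, the message and the coins, one can compute numbers $\hat\Phi^t(a)$ such that, with probability at least $1-\varepsilon$,*
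$$|\hat\Phi^t(a)-\bar\Phi^t_W(a)|\le1+\bar\Phi_W^{t^+}(a)-\bar\Phi_W^t(a)\tag{G3}$$
*for all balanced $a$ and all grid points $t$.*

We prove this lemma at the end. The total message length is $T^2sqL^C\le(sq)^3\varepsilon^{-6}L^C$. Call $(W,x)$ *good* if (G1), (G2) and (G3) hold.

**Comparing two lists with the same message.** Fix the coins. Suppose that $W$ and $W'$ produce the same message, and that $(W,x)$ and $(W',x)$ are good. We claim that
$$\Delta:=\min_pE^W_{\kappa/2}(p)-\min_pE^{W'}_{-\kappa/2}(p)\le C\varepsilon.\tag{6}$$

First, every balanced history satisfies
$$\bar\Phi^{-\lambda}_{W'}(a)\le\bar\Phi^0_W(a)+3.\tag{7}$$
Indeed, $B(t)=\bar\Phi^t_{W'}(a)-\bar\Phi^{-\lambda}_{W'}(a)$ lies in $[0,CT]$. Since $2^L\gg T$, some grid point has $B(t^+)\le2B(t)+1$. At that point, (G3) for $W'$ gives $\bar\Phi^{-\lambda}_{W'}\le\hat\Phi^t+2$. Then (G3) for $W$ gives $\hat\Phi^t\le\bar\Phi_W^{t^+}+1\le\bar\Phi^0_W+1$.

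Now build a random history in $T$ steps. At each step, draw $(\omega,i,i',k,l)$ uniformly. Label the list by the current $p_a$, computed in $W$, and label the tuple by the minimizer $p_*$ of $W'$. Define
$$X=\mathbb E^{W'}_{p_*}(g-\lambda g^2-e),\qquad Y=\mathbb E^W_{p_a}(g+\lambda g^2-e),$$
where the expectations are over a labelled column, with patterns taken from the indicated list of panels.

The two lists of panels have identical reservoir patterns. We can therefore chain (G2) for $W'$, item 2 of Lemma 2, and (G1) for $W$. Given the past, this yields
$$\mathbb E(X-Y)\ge\frac{E^W_{\kappa/2}(p_a)-E^{W'}_{-\kappa/2}(p_*)-4\varepsilon}{\Lambda q}\ge\frac{\Delta-4\varepsilon}{\Lambda q}.$$

For the final history, $\sum X\le\bar\Phi_{W'}^{-\lambda}(a)$. To bound $\sum Y$, consider the exponential-weights potential in $W$,
$$\frac2\lambda\,\mathbb E_j\log\Big(\frac12\sum_be^{\lambda w_a^0(j,b)/2}\Big).$$
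One step increases it by at most $\mathbb E^W_{p_a}[g-e+\frac\lambda2(g-e)^2]\le Y+\varepsilon/(\Lambda q)$. Hence $\bar\Phi_W^0(a)\le\sum Y+T\varepsilon/(\Lambda q)+C$.

The final history is balanced with probability at least $1-1/T$, and $|\bar\Phi|\le5T$ always. Taking expectations and using (7), we obtain $T(\Delta-5\varepsilon)/(\Lambda q)\le C$. This proves (6).

**Decoding the message.** Let $\chi(x)$ be the smallest value of $\min_pE^{W'}_{-\kappa/2}(p)$ over all $W'$ that produce the given message and make $(W',x)$ good. Set $\chi(x)=0$ if there is no such $W'$.

For each $x$, the true pair $(W,x)$ is good with probability at least $1-2\varepsilon$. In that case, (6) gives
$$\min_pE^W_{\kappa/2}(p)-C\varepsilon\le\chi(x)\le\min_pE^W_{-\kappa/2}(p).$$
Together with (4) and (5), this proves Proposition 3. ∎

### Proof of Lemma 3

Condition on the reservoir. All coins used below are fresh. For $\alpha=(a,t)$, write
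$$\Phi_\alpha(j)=\max_bw^t_a(j,b),\qquad S_\alpha(j)=\max_bw_a^{t^+}(j,b)-\Phi_\alpha(j),\qquad\bar S_\alpha=1+\mathbb E_jS_\alpha(j).$$
We must estimate $\mathbb E_j\Phi_\alpha$ within $\bar S_\alpha$, for $e^{O(M)}$ indices $\alpha$.

**Viewing a column at scale $\theta$.** For $\theta\in\{1,2,4,\dots,T/2\}$, a *view* of column $j$ reveals its patterns on a public random set $I$ of panels. Each panel is kept with probability $1/\theta$. In the negligible event $|I|>LT/\theta$, we replace $I$ by the empty set. Define
$$X_\alpha^\theta=\max_b\Big[\theta\sum_{D\in a:\ \omega(D)\in I}(g_D+tg_D^2)(\sigma_{\omega(D)}(j),b)-Te(j,b)\Big].$$
Thus $X^1_\alpha=\Phi_\alpha(j)$. Also set $X_\alpha^T=0$.

Fix $j$. Put $V_b=\sum_{D\in a}g_D^2(\sigma_{\omega(D)}(j),b)$ and $\mathrm{gap}_b=\Phi_\alpha(j)-w_a^t(j,b)$. By the definition of $S_\alpha$,
$$V_b\le(L/\lambda)\big(S_\alpha(j)+\mathrm{gap}_b\big).$$
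Since $a$ is balanced, each panel contributes at most $4L$ in absolute value, and the squared contributions sum to at most $2LV_b$. Bernstein's inequality bounds the sampling error for label $b$ by $CL\sqrt{\theta V_b}+CL^2\theta$. Using $CL^{3/2}\sqrt{\theta\,\mathrm{gap}_b}\le\mathrm{gap}_b+C^2L^3\theta$, we obtain, with probability at least $1-T^{-20}$,
$$|X_\alpha^\theta-\Phi_\alpha(j)|\le K\big(\theta+\sqrt{\theta S_\alpha(j)}\big),\qquad K=CL^3.$$

Let $\tau=2K\theta$, and note that $|X^\theta_\alpha|\le5T^2$ always. For a uniform column, it follows that
$$\Pr\big(|X_\alpha^\theta-\Phi_\alpha|>\tau\big)\le\bar S_\alpha/\theta,\qquad\mathbb E\big(|X^\theta_\alpha-\Phi_\alpha|-\tau\big)_+^2\le K^2\theta\bar S_\alpha.\tag{8}$$
These bounds also hold for $\theta=T$, since $|\Phi_\alpha|\le5T$.

**Choosing few representatives.** Let $1<\theta<T$ and $N_\theta=CK^2L^4M\theta$. Send two independent views of each of $N_\theta$ uniform columns. Writing $X$ and $X'$ for the two resulting estimates, put
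$$\delta_r(\alpha,\alpha')=\Pr\big(|X_\alpha-X'_{\alpha'}|>r\big),$$
and let $\hat\delta_r$ be its empirical version. By Chernoff's bound, with probability $1-\varepsilon/(3L)$, for all pairs and for $r\in\{2\tau,4\tau\}$,
$$\hat\delta_r\le2\delta_r+1/\theta,\qquad\delta_r\le2\hat\delta_r+1/\theta.\tag{9}$$
The decoder chooses a map $\alpha\mapsto\alpha_\theta$ with the smallest image subject to
$$\hat\delta_{4\tau}(\alpha,\alpha_\theta)\le8\hat\delta_{2\tau}(\alpha,\alpha)+5/\theta.\tag{10}$$

We claim that the logarithm of the size of this image is at most $CL^2M/\theta$. By averaging, each $\alpha$ has a fixed set $I_\alpha$ whose estimate differs from that of a random view by more than $2\tau$ with probability at most $\delta_{2\tau}(\alpha,\alpha)$. As a function of $j$, this estimate is determined by $t$ and at most $L^2T/\theta$ distinguishers. There are at most $\exp(CL^2M/\theta)$ such descriptions.

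Among the indices sharing a description, choose $\alpha^*$ minimizing $\delta_{2\tau}(\alpha^*,\alpha^*)$. Every index $\alpha$ with that description satisfies $\delta_{4\tau}(\alpha,\alpha^*)\le2\delta_{2\tau}(\alpha,\alpha)$. By (9), this choice satisfies (10), which proves the claim.

Combining (8), (9) and (10) gives
$$\Pr\big(|X^\theta_{\alpha_\theta}-\Phi_\alpha|>5\tau\big)\le C\bar S_\alpha/\theta.\tag{11}$$
Take $\alpha_1=\alpha$ and let $\alpha_T$ be constant. The size bound and (11) then hold at all scales.

**Summing over scales.** For each $\theta\in\{2,4,\dots,T\}$, send views at scales $\theta$ and $\theta/2$ of $N_\theta$ new uniform columns. Let $Y^\theta_\alpha$ be the projection of $X^\theta_{\alpha_\theta}$ onto $[X^\theta_\alpha-12K\theta,\ X^\theta_\alpha+12K\theta]$. Since $Y^1_\alpha=\Phi_\alpha$ and $Y^T_\alpha=0$,
$$\mathbb E_j\Phi_\alpha=\sum_{\theta\ge2}\mathbb E\big(Y_\alpha^{\theta/2}-Y_\alpha^\theta\big).$$
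Split each increment as $Z+Z'$, where $Z$ is $X^{\theta/2}_{\alpha_{\theta/2}}-X^\theta_{\alpha_\theta}$ clipped to $[-10\tau,10\tau]$.

The variable $Z$ ranges over only $\exp(CL^2M/\theta)$ functions. Its mean is therefore estimated, uniformly in $\alpha$, within
$$C\tau\sqrt{L^2M/(\theta N_\theta)}\le1/(2L).$$

By (8) and (11), the remainder $Z'$ vanishes except with probability $C\bar S_\alpha/\theta$. It always satisfies
$$|Z'|\le C\tau+\big(|X^\theta_\alpha-\Phi_\alpha|-\tau\big)_++\big(|X^{\theta/2}_\alpha-\Phi_\alpha|-\tau/2\big)_+.$$
Hence $\mathbb EZ'^2\le CK^2\theta\bar S_\alpha$. Median-of-means estimates its mean, uniformly in $\alpha$, within
$$C\sqrt{K^2\theta\bar S_\alpha M/N_\theta}\le\bar S_\alpha/(2L).$$

Each of these two uniform bounds fails with probability at most $\varepsilon/(3L)$. There are at most $L$ scales, so the total error is at most $\bar S_\alpha$ with probability at least $1-\varepsilon$. The message length is $\sum_\theta N_\theta\cdot O(sLT/\theta)\le MTsL^C$. ∎
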